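# The limits of zeroth-order Nash equilibrium seeking under totally asynchronous sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what agents that sample only their own costs can learn when nothing is known about the order of the samples, except that it is fixed in advance and includes every agent infinitely often. Actions are held between samples, and guarantees must hold with probability one. The games are smooth, have compact convex action sets and costs strongly convex in the own action, and their coupling is bounded by a gain matrix $K$. First, if the spectral radius of $K$ is below one, a randomized deadband algorithm reaches any prescribed accuracy. Second, if it is above one and the samples carry Gaussian noise, no algorithm reaches arbitrary accuracy on all such games. Third, under the same noise, no algorithm converges exactly on all such games unless $K=0$, because the sampling order alone can turn an agent into a Stackelberg leader. Both impossibility results also hold without noise, under conditions on the zero pattern of $K$. For strongly monotone games with at least four agents, or two under noise, arbitrary accuracy is attainable exactly when the bound on the row sums of $K$ is at most one.

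## 1 Introduction

In zeroth-order Nash equilibrium seeking, each agent perturbs its action, samples its cost and correlates the two signals. Such schemes are attractive because they need neither a model nor communication. Their convergence proofs, however, assume some relation between the clocks of the agents. We determine what remains achievable when this last form of coordination is removed.

*Literature review:* Extremum seeking in games [2], [3] and bandit learning in monotone games [4] were developed for agents with a common time. Krilašević and Grammatico [1] use discrete-time averaging to prove practical convergence in strongly monotone games with asynchronous agents. They require periodic and commensurate clocks, no simultaneous samples, and dither frequencies adapted to the periods. Wang, Yi, Zavlanos and Johansson [5] allow any schedule in which every agent acts within each window of $B$ steps. They prove zeroth-order convergence in quasidominant games, with a tuning that depends on $B$, and show that gradient play can fail outside this class. This leaves open whether the bound $B$ is needed, and whether other algorithms can do without quasidominance.

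With gradient feedback, total asynchrony is well understood for fixed iterations. Contractions in a weighted maximum norm converge under every schedule [7], also with unbiased noise [8]. For linear iterations with arbitrary delays this condition is necessary [6]. Impossibility results for whole families of learning rules are known for games that are not monotone [9] and for asynchronous systems with several stable states [10]. Our indistinguishability arguments are in the tradition of [11], where a slow process cannot be told from a stopped one.

It is also known that separating the time scales of zeroth-order learners can lead to a Stackelberg equilibrium [12], [13]. We borrow this mechanism and show that no exactly convergent algorithm can avoid it.

*Contribution:* To our knowledge, the following results are new.

- We give a zeroth-order algorithm that reaches any prescribed accuracy in constrained quasidominant games under every schedule that is fixed in advance and neglects no agent (Theorem 2). Unlike [1], [5], it uses no information about the clocks.
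- We prove a converse for all algorithms, including randomized ones with unbounded memory. Under Gaussian noise, every gain matrix with spectral radius above one rules out arbitrary accuracy (Theorem 1(ii)). The threshold stays sharp among strongly monotone games (Corollary 1).
- We prove that almost sure exact convergence is impossible under arbitrarily weak coupling (Theorems 1(iii) and 3). This needs Gaussian noise, or an agent coupled to three others. With gradient feedback, weakly coupled games are solved exactly [7], so zeroth-order feedback is strictly weaker here.

*Notation:* Collective vectors are bold, and $\boldsymbol x_{-i}$ omits agent $i$. We write $\mathbb B$ for the closed Euclidean unit ball and $\operatorname{proj}$ for the Euclidean projection. For a square matrix $K$, $\rho(K)$ is its spectral radius, $\|K\|_\infty$ its largest absolute row sum, and $K_{\mathcal C}$ its principal submatrix on the index set $\mathcal C$. The norm $\|f\|_{C^n}$ is the largest supremum norm of $f,f',\dots,f^{(n)}$ on $[-1,1]$.

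## 2 Totally asynchronous equilibrium seeking

Each agent $i\in\mathcal I=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^{m_i}$ and has cost $J_i(x_i,\boldsymbol x_{-i})$. A point $\boldsymbol x^*\in\Omega=\prod_i\Omega_i$ is a Nash equilibrium (NE) if each $x_i^*$ minimizes $J_i(\cdot,\boldsymbol x^*_{-i})$ on $\Omega_i$. The pseudogradient $F$ has components $F_i=\nabla_{x_i}J_i$.

**Assumption 1.** Each $\Omega_i$ is closed and convex, with $\mathbb B\subseteq\Omega_i\subseteq D\mathbb B$. Each $J_i$ is $C^2$. There are constants $0<\mu\le\mu_i\le L$ and a nonnegative matrix $K$ with zero diagonal such that, on $\Omega$,

$$\mu_iI\preceq\nabla_{x_i}F_i\preceq LI,\qquad \|\nabla_{x_j}F_i\|\le\mu_iK_{ij}\quad(j\ne i).$$

Thus $K_{ij}$ bounds the sensitivity of the best response of agent $i$ to the action of agent $j$. Our only assumption on timing is the following.

**Assumption 2.** The *schedule* is a deterministic sequence of sets $S_k\subseteq\mathcal I$, $k\in\mathbb N$, and every agent belongs to infinitely many of them.

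At step $k$, each agent $i\in S_k$ receives the sample

$$y=J_i(\boldsymbol x(k))+w \tag{1}$$

and then chooses $x_i(k+1)\in\Omega_i$. The other agents hold their actions. As in [1], a new action is therefore first evaluated at the agent's next sample. Unless stated otherwise, the noises $w$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\sigma=0$ is allowed.

A *rule* specifies the action of each agent $i$ after its $n$-th sample as a Borel function of its initial action, its first $n$ samples and a private random seed $\omega_i$. Seeds and noises are mutually independent. A rule may depend on $i$, $N$, $\sigma$ and the class of games. Agents do not observe $k$.

**Definition 1.** A rule is *$\nu$-accurate* on a class of games if, for every game in the class, every initial point and every schedule, almost surely

$$\limsup_{k\to\infty}\ \min_{\boldsymbol x^*\text{ NE}}\ \max_i\|x_i(k)-x_i^*\|\le\nu .$$

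It is *exact* if this holds with $\nu=0$.

A narrow class makes an impossibility result stronger. Let $\mathcal G(K)$ consist of the games with $\Omega_i=[-1,1]$ and $C^\infty$ costs $|J_i|\le2$ that satisfy Assumption 1 with the matrix $K$, $\mu=\frac12$ and $L=2$.

**Theorem 1.** *Let $K$ be nonnegative with zero diagonal.*

*(i) If $\rho(K)<1$, then for every $\nu>0$ there is a $\nu$-accurate rule on $\mathcal G(K)$.*

*(ii) Let $\rho(K_{\mathcal C})>1$ for some $\mathcal C\subseteq\mathcal I$. Suppose that*

- *(a) $\sigma>0$, or*
- *(b) some agent $d\notin\mathcal C$ has $K_{id}>0$ for all $i\in\mathcal C$.*

*Then there is $\nu>0$ for which no rule is $\nu$-accurate on $\mathcal G(K)$. In case (b), this holds even if each sample reveals the whole function $J_i(\cdot,\boldsymbol x_{-i}(k))$.*

*(iii) Suppose that*

- *(a) $\sigma>0$ and $K\ne0$, or*
- *(b) $\sigma=0$ and some row of $K$ has three nonzero entries.*

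*Then no rule is exact on $\mathcal G(K)$.*

**Proof.** Part (i) is a case of Theorem 2. For (ii) and (iii), see Appendices C and D. ∎

Under noise one can take $\mathcal C=\mathcal I$, so the attainability of arbitrary accuracy is decided for every $K$ with $\rho(K)\ne1$. Strong monotonicity, which suffices in [1], does not move the threshold, and it settles the boundary case. Let $\mathcal M_N(q)$ be the set of $N$-agent games that have a $\frac14$-strongly monotone pseudogradient and lie in some $\mathcal G(K)$ with $\|K\|_\infty\le q$.

**Corollary 1.** *Let $q>0$. Let $N\ge2$ if $\sigma>0$, and $N\ge4$ if $\sigma=0$. Then $\mathcal M_N(q)$ admits a $\nu$-accurate rule for every $\nu>0$ if and only if $q\le1$. It admits no exact rule.*

**Proof.** See Appendix E. ∎

The negative statements exclude guarantees with probability one. If all agents run one and the same rule for every $N$, then Corollary 1 also excludes any uniform positive probability of success. Indeed, $n$ disjoint copies of a counterexample with failure probability $\delta>0$ succeed together with probability $(1-\delta)^n$.

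## 3 An algorithm and two obstructions

### 3.1 Zeroth-order deadband algorithm

We first treat general action sets under the quasidominance condition of [5].

**Assumption 3.** There are $q<1$ and weights $p_i\in[1,\bar p]$ such that $\sum_jK_{ij}p_j\le qp_i$ for all $i$.

Such $q$ and $p$ exist if and only if $\rho(K)<1$.

The difficulty is that a fast agent can react to the dither of a slow one before the latter has sampled it. This biases the gradient estimate by an amount that does not vanish with the dither amplitude. We remove the bias by making the agents ignore small incentives to move.

Fix an amplitude $a\in(0,1)$ and a deadband $\theta>0$. Agent $i$ keeps a nominal action $z_i$, initially $x_i(0)$. After each sample it draws a fresh $u_i$, uniform on the unit sphere, and applies

$$x_i=(1-a)z_i+au_i\in\Omega_i. \tag{2}$$

It discards its first sample and groups the others into consecutive batches, the $b$-th of size $b^2$. Each sample $y$ is paired with the dither $u$ in force when it was taken. At the end of batch $b$, before applying (2), the agent computes

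$$g=\frac{m_i}{ab^2}\sum_{\text{batch }b}y\,u,\qquad \hat z_i=\operatorname{proj}_{\Omega_i}\Big(z_i-\frac gL\Big),\qquad z_i^+=\begin{cases}\hat z_i,&\|\hat z_i-z_i\|>\theta,\\ z_i,&\text{otherwise.}\end{cases} \tag{3}$$

The estimator is that of [14]. Suppressing small updates has been used to terminate asynchronous iterations [15] and in event-triggered extremum seeking [16]. Here it serves to decouple the nominal actions from the dithers of the other agents.

**Theorem 2.** *Let Assumptions 1–3 hold, and let the noises be independent with zero mean and uniformly bounded variance. Suppose that*

$$a<\frac{(1-q)\mu\,\theta}{8DL\bar p}. \tag{4}$$

*Then the NE $\boldsymbol x^*$ is unique. Under (2)–(3), almost surely the nominal actions change only finitely many times and*

$$\limsup_{k\to\infty}\ \max_i\|x_i(k)-x_i^*\|\le\frac{2L\bar p}{(1-q)\mu}\,\theta .$$

**Proof.** See Appendix A. ∎

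Neither the tuning nor the bound involves the schedule, the noise level or $N$.

### 3.2 Obstructions under noisy samples

We call the rule of one agent *$\nu$-accurate for a function $f$* with a unique minimizer if the following holds. When the agent samples $f$ plus noise on its own, its distance to the minimizer has upper limit at most $\nu$, almost surely. Again, *exact* means $\nu=0$. Under Gaussian noise, this property survives any finite period of interaction.

**Lemma 1.** *Let Assumption 1 hold and $\sigma>0$. Suppose that the rule of agent $i$ is $\nu$-accurate for $J_i(\cdot,\boldsymbol v)$, for every $\boldsymbol v$. Run any finite schedule and then let agent $i$ sample alone forever. Almost surely, its distance to the best response to the frozen $\boldsymbol x_{-i}$ has upper limit at most $\nu$.*

**Proof.** See Appendix B. ∎

A schedule can therefore force best responses. When $\rho(K)>1$, it can make them cycle, which gives Theorem 1(ii). When $\rho(K)<1$, it can change the problem that an agent solves. Let $R(x_1)$ be the unique NE among agents $2,\dots,N$ for fixed $x_1$, and define the Stackelberg cost

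$$\Phi(x_1)=J_1(x_1,R(x_1)).$$

**Theorem 3.** *Let Assumptions 1 and 3 hold, let $\sigma>0$, and let $\Phi$ have a unique minimizer $x_1^{\mathrm S}$. Suppose that the rule of agent 1 is exact for $\Phi$, and that the rule of each $i\ge2$ is exact for every $J_i(\cdot,\boldsymbol v)$. Then, for each initial point, there is a schedule under which almost surely $x_1(k)\to x_1^{\mathrm S}$, and $\boldsymbol x_{-1}(k)\to R(x_1^{\mathrm S})$ along the sampling steps of agent 1.*

**Proof.** See Appendix B. ∎

The hypotheses concern only single-agent optimization. Hence exact optimizers can be steered away from the NE in every such game with $x_1^{\mathrm S}\ne x_1^*$. The algorithm (2)–(3) escapes because it is not exact.

### 3.3 Obstructions under noise-free samples

Without noise, the proof of Lemma 1 breaks down. An agent might detect the others with certainty, wait for them, and exchange messages through its cost. Two constructions show that this does not help.

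The first is a *dormant agent*, which has not sampled yet and whose eventual action cuts the couplings of another agent. The latter cannot exclude this possibility, so it can never afford to wait indefinitely.

The second is a *masking agent*. With a suitable cost, its actions approach their limit through infinitely many distinct scales. Small random externalities placed at these scales act on the other agents as measurement noise. Part (ii)(b) of Theorem 1 uses the first construction, and part (iii)(b) uses both.

## 4 Illustrative example

The connectivity control game of [1], [3] has costs

$$J_i(\boldsymbol x)=\|x_i-x_i^{\mathrm s}\|^2+c\sum_{j\ne i}\|x_i-x_j\|^2 .$$

We restrict the actions to a ball. Assumption 3 holds with unit weights and $q=c(N-1)/(1+c(N-1))<1$, for every $c>0$. Theorem 2 therefore solves this problem to any accuracy without the timing assumptions of [1].

Take two agents on $[-1,1]$, with $x_1^{\mathrm s}=-1$, $x_2^{\mathrm s}=1$ and $c=1$. The NE is $(-\frac13,\frac13)$. For $a<\theta/16$, the deadband algorithm ends within $4\theta$ of it under every schedule.

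On the other hand, $R(x_1)=(1+x_1)/2$ and $\Phi(x_1)=(x_1+1)^2+(x_1-1)^2/4$. Suppose that the samples carry Gaussian noise and that both agents run algorithms which minimize every strongly convex quadratic exactly. By Theorem 3, some schedule drives agent 1 to $-\frac35$ with probability one.

## 5 Conclusion

For the classes studied here, removing all timing assumptions leaves practical convergence as the best almost sure guarantee, and the spectral radius of the gain matrix decides whether it is attainable. Our positive result gives no convergence rate and does not cover schedules that react to the dithers. Other cases remain open: $\rho(K)=1$ without strong monotonicity, noise-free samples outside the conditions (b), and rules tuned to $N$ that may fail with a small probability.

## A Proof of Theorem 2

*Sketch of the proof:* A change of a nominal action spoils at most one sample of each other agent, and the batches grow. Together with the deadband, this closes a small-gain inequality for the path lengths of the nominal actions.

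Let $T_i(\boldsymbol z)=z_i-F_i(\boldsymbol z)/L$. By Assumption 1,

$$\|T_i(\boldsymbol z)-T_i(\boldsymbol z')\|\le\Big(1-\frac{\mu_i}L\Big)\|z_i-z_i'\|+\frac{\mu_i}L\sum_jK_{ij}\|z_j-z_j'\|. \tag{A.1}$$

Hence $\operatorname{proj}_\Omega\circ T$ is a contraction in the norm $|\boldsymbol z|_p=\max_i\|z_i\|/p_i$, with factor $1-(1-q)\mu/L$. Its fixed point is the unique NE.

Put $\beta=4aDL\bar p$, so that (4) reads $2\beta<(1-q)\mu\theta$. We call a change of a nominal action a *move*.

***Error of one batch.*** Before agent $j$ first samples, set $u_j=z_j=x_j(0)$, so that (2) holds at all steps. Fix an agent $i$ with sampling steps $k_0<k_1<\cdots$. Let $y_n$ and $w_n$ be its sample and noise at $k_n$, and let $u^n$ be the dither it draws at $k_{n-1}$. For $n\ge1$, define

$$\boldsymbol z^n=\boldsymbol z(k_{n-1}+1),\qquad \tilde y_n=J_i\big((1-a)\boldsymbol z^n+a\boldsymbol u(k_n)\big)+w_n .$$

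Then $y_n=\tilde y_n$ unless another agent moves at a step strictly between $k_{n-1}$ and $k_n$. In that case we call the sample *spoiled*. Each move spoils at most one sample of agent $i$.

Let $\mathcal H_n$ be generated by all dithers and noises of the other agents, together with $u^1,\dots,u^{n-1}$ and $w_0,\dots,w_{n-1}$. Since the schedule is deterministic, $\boldsymbol z^n$ and $\boldsymbol u_{-i}(k_n)$ are $\mathcal H_n$-measurable. The variables $u^n$ and $w_n$ are independent of $\mathcal H_n$ and of each other.

By the divergence theorem, $\mathbb E[\frac{m_i}a\tilde y_nu^n\mid\mathcal H_n]$ is the mean of $F_i$ as $x_i$ ranges over $(1-a)z_i^n+a\mathbb B$, with the other arguments as in $\tilde y_n$. Every block of these points is within $2aD$ of the corresponding block of $\boldsymbol z^n$. The conditional expectation therefore differs from $F_i(\boldsymbol z^n)$ by at most

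$$2aD\Big(L+\mu_i\sum_jK_{ij}\Big)\le\beta .$$

The centered variables are martingale differences with bounded variance. Their mean $\zeta_b$ over batch $b$ satisfies $\mathbb E\|\zeta_b\|^2=O(b^{-2})$, so $\zeta_b\to0$ almost surely. From now on we work on the event where this holds for all agents.

Let $\bar T_b$ be the mean of $T_i(\boldsymbol z^n)$ over batch $b$, and let $c_b$ count the spoiled samples in it. Since $z_i$ is constant during a batch, (3) gives

$$\hat z_i=\operatorname{proj}_{\Omega_i}\Big(\bar T_b-\frac{e_b}L\Big),\qquad \|e_b\|\le\beta+\|\zeta_b\|+\frac{2m_i\max_\Omega|J_i|}{ab^2}\,c_b . \tag{A.2}$$

***Finitely many moves.*** Fix a horizon $k$, and let $V_j$ be the total length of the moves of agent $j$ up to step $k$. This agent has made at most $V_j/\theta$ moves. Let $b_1<b_2<\cdots$ be the batches at which agent $i$ has moved.

Its first move has length at most $2D$. Between two consecutive moves, $z_i$ equals the value $\hat z_i$ computed at the earlier one. By (A.2),

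$$V_i\le2D+\sum_l\|\bar T_{b_{l+1}}-\bar T_{b_l}\|+\frac2L\sum_l\|e_{b_l}\| .$$

Choose an index $n_l$ uniformly at random in each batch $b_l$. By Jensen's inequality, the first sum is at most the mean of $\sum_l\|T_i(\boldsymbol z^{n_{l+1}})-T_i(\boldsymbol z^{n_l})\|$ over these choices. The indices increase, so (A.1) bounds this quantity by $(1-\mu_i/L)V_i+(\mu_i/L)\sum_jK_{ij}V_j$. Rearranging,

$$V_i\le\sum_jK_{ij}V_j+\frac2\mu\Big(LD+\sum_l\|e_{b_l}\|\Big). \tag{A.3}$$

Let $\eta>0$. For all large $b$, (A.2) gives $\|e_b\|\le\beta+\eta+\eta c_b$. Moreover, $\sum_lc_{b_l}\le\sum_jV_j/\theta$. Thus

$$\sum_l\|e_{b_l}\|\le C_\eta+\frac{\beta+\eta}\theta V_i+\frac\eta\theta\sum_jV_j ,$$

where $C_\eta$ is finite and independent of $k$ and $i$. Put $V=\max_jV_j/p_j$ and apply (A.3) to a maximizing agent:

$$V\le\Big(q+\frac{2(\beta+\eta+\eta N\bar p)}{\mu\theta}\Big)V+\frac2\mu(LD+C_\eta).$$

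By (4), the coefficient of $V$ on the right is below one for small $\eta$. So $V$ is bounded uniformly in $k$, and the number of moves is finite.

***Accuracy.*** Let $\boldsymbol z$ be the final nominal point. For large $b$ we have $c_b=0$, $\bar T_b=T_i(\boldsymbol z)$ and $\|\hat z_i-z_i\|\le\theta$. By (A.2),

$$\|z_i-\operatorname{proj}_{\Omega_i}T_i(\boldsymbol z)\|\le\theta+\beta/L\le\tfrac32\theta .$$

The contraction property gives $|\boldsymbol z-\boldsymbol x^*|_p\le\frac{3L\theta}{2(1-q)\mu}$. Finally, $\|x_i-z_i\|\le2aD\le\theta/4$, and the stated bound follows. ∎

## B Proofs of Lemma 1 and Theorem 3

***Lemma 1.*** Let $h_j$ consist of the seed of agent $j$ and its samples during the finite schedule. Let $\lambda_j$ be the product of the law of that seed with Lebesgue measure. Given the past, each sample has a positive density. Hence the joint law of $(h_j)_j$ is equivalent to $\bigotimes_j\lambda_j$.

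Let $\pi(h_i,\boldsymbol v)$ be the probability that agent $i$, continued from $h_i$ on the function $J_i(\cdot,\boldsymbol v)$, violates the claimed bound. This function is Borel. For fixed $\boldsymbol v$, the history of a single-agent run on $J_i(\cdot,\boldsymbol v)$ also has a law equivalent to $\lambda_i$. The hypothesis thus gives $\pi(\cdot,\boldsymbol v)=0$, $\lambda_i$-almost everywhere.

The frozen point $\boldsymbol x_{-i}$ is a function of $(h_j)_{j\ne i}$. By Fubini's theorem, $\pi(h_i,\boldsymbol x_{-i})=0$ almost everywhere for the product measure, and hence almost surely. ∎

***Theorem 3.*** The best response of agent $i$ is $K_{ij}$-Lipschitz in $x_j$. Consider a sweep in which agents $2,\dots,N$ play, in turn, within $\eta$ of their best responses. It takes a weighted distance $\Delta$ from $R(x_1)$ to at most $q\Delta+(N-1)\eta$. By Lemma 1, each such update is realized with probability as close to one as desired by a long enough block of samples.

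We can thus build the schedule in stages. Stage $n$ consists of finitely many sweeps, at least one, followed by a single sample of agent 1. The sweeps are chosen so that, at this sample,

$$\mathbb P\big(\|\boldsymbol x_{-1}-R(x_1)\|>2^{-n}\big)\le2^{-n}. \tag{B.1}$$

The $n$-th sample of agent 1 is $\Phi(x_1)+e_n+w_n$, where $e_n=J_1(\boldsymbol x)-\Phi(x_1)$. Since $J_1$ is Lipschitz, (B.1) and the Borel–Cantelli lemma give $\sum_ne_n^2<\infty$ almost surely.

Let $\mathcal F_n$ be generated by all seeds, all noises of agents $2,\dots,N$, and $w_1,\dots,w_n$. Then $e_n$ is $\mathcal F_{n-1}$-measurable and $w_n$ is independent of $\mathcal F_{n-1}$. For $c>0$, put $\tilde e_n=e_n\mathbf 1\{\sum_{l\le n}e_l^2\le c\}$ and

$$M_n=\exp\Big(-\frac1{\sigma^2}\sum_{l\le n}\big(\tilde e_lw_l+\tfrac12\tilde e_l^2\big)\Big).$$

This is a martingale with $\mathbb EM_n^2\le e^{c/\sigma^2}$. Its limit is positive, because $\sum_l\tilde e_lw_l$ is an $L^2$-bounded martingale. Under the equivalent measure $M_\infty\,d\mathbb P$, the seeds keep their law, and the variables $w_n+\tilde e_n$ are independent $\mathcal N(0,\sigma^2)$ and independent of the seeds.

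The rule of agent 1, run on $\Phi$ with the noise $w_n+\tilde e_n$, therefore converges to $x_1^{\mathrm S}$ almost surely under both measures. On $\{\sum_ne_n^2\le c\}$ this run coincides with the actual one. Letting $c\to\infty$ proves $x_1(k)\to x_1^{\mathrm S}$. The claim on $\boldsymbol x_{-1}$ follows from (B.1) and the continuity of $R$. ∎

## C Proof of Theorem 1(ii)

*Sketch of the proof:* We choose the signs of the couplings so that cyclic best responses oscillate. We then show that every accurate rule can be forced to follow them.

In Appendices C and D, all agents start at $x_i(0)=1$, and any cost not specified is $J_j=\frac12x_j^2$. A rule that is $\nu$-accurate on $\mathcal G(K)$ is $\nu$-accurate for every cost that occurs in a decoupled game of this class. We fix a smooth function $\chi:[-1,1]\to[0,1]$ with

$$\chi=1\text{ on }[-1,\tfrac14],\qquad \chi(1)=0,\qquad |\chi'|\le2 .$$

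***The game.*** Let $\varrho=\rho(K_{\mathcal C})>1$. Let $p\ge0$ be a Perron vector of $K_{\mathcal C}$ with largest entry one, support $\mathcal P$ and smallest positive entry $p_{\min}$. Choose $\gamma\in(0,1)$ with $(1-\gamma)\varrho>1$, and choose $A\in(0,\frac12]$. In case (b), also require $4A\le K_{id}$ for all $i\in\mathcal C$.

There is a smooth odd function $\phi$ on $\mathbb R$ with $0\le\phi'\le\varrho$ and $\phi(u)=A$ for $u\ge(1-\gamma)A$. For $i\in\mathcal P$, let

$$J_i=\tfrac12\big(x_i-s_i(\boldsymbol x)\big)^2,\qquad s_i(\boldsymbol x)=\frac1\varrho\sum_{j\in\mathcal P}\operatorname{sign}(i-j)\,K_{ij}\,p_j\,\phi(x_j/p_j).$$

This game lies in $\mathcal G(K)$, and $|s_i|\le Ap_i$. Suppose that a rule is $\nu$-accurate on $\mathcal G(K)$ with

$$\nu=Ap_{\min}\min\Big\{\frac\gamma2,\ \frac1{2+\|K\|_\infty}\Big\}<\frac14 .$$

***The schedule.*** We sweep repeatedly through $\mathcal P$ in increasing order. In stage $n$, the current agent $i_n$ takes $\ell_n\ge1$ samples, and then each agent outside $\mathcal P$ samples once. The latter agents do not affect the costs in $\mathcal P$.

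If stage $n$ belongs to sweep $t\ge1$, put $v_n=(-1)^tAp_{i_n}$. Let $G_n$ be the event that $|x_{i_l}-v_l|\le2\nu$ at the end of every stage $l\le n$.

On $G_{n-1}$, during stage $n$, the value $\phi(x_j/p_j)$ equals $(-1)^tA$ for $j<i_n$ and $(-1)^{t-1}A$ for $j>i_n$. The eigenvector equation then gives $s_{i_n}=v_n$.

*Claim.* If the block of agent $i_n$ is prolonged forever, then almost surely on $G_{n-1}$ we have $\limsup|x_{i_n}-v_n|\le\nu$.

In case (a) this is Lemma 1. In case (b), consider the auxiliary game in which $s_{i_n}$ is replaced by

$$(1-\chi(x_d))\,s_{i_n}+\chi(x_d)\,v_n .$$

The new derivative in $x_d$ is at most $4A$ in absolute value, so this game lies in $\mathcal G(K)$. All its equilibria have $x_d=0$ and $x_{i_n}=v_n$.

In the auxiliary game, run stages $1,\dots,n-1$ with only the agents of $\mathcal P$. Then give agent $d$ a block of $T$ samples, and continue with all agents in cyclic order. Agent $d$ has the decoupled cost $\frac12x_d^2$. For large $T$, the event $H$ that all its actions from the $T$-th on are at most $\frac14$ has positive probability. This event is independent of the seeds and noises of the other agents.

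During the first $n-1$ stages, $\chi(x_d)=0$. On $H$, $\chi(x_d)=1$ at all later samples of agent $i_n$. So on $H\cap G_{n-1}$, this agent faces exactly the same sequence of functions as in the prolonged block. Accuracy in the auxiliary game and the independence of $H$ prove the Claim. The argument is unchanged if the samples reveal these functions.

***Oscillation.*** By the Claim, we can choose the $\ell_n$ successively so that $\mathbb P(G_{n-1}\setminus G_n)\le2^{-n-1}$. Then $\bigcap_nG_n$ has probability at least $\frac12$. On this event, each stage after the first sweep starts with

$$|x_{i_n}-s_{i_n}(\boldsymbol x)|\ge2Ap_{i_n}-2\nu\ge Ap_{\min}.$$

The function $x_i-s_i(\boldsymbol x)$ vanishes at every NE and is $(1+\|K\|_\infty)$-Lipschitz in the maximum norm. Hence the distance to the equilibria is at least $Ap_{\min}/(1+\|K\|_\infty)>\nu$ infinitely often. This contradicts $\nu$-accuracy. ∎

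## D Proof of Theorem 1(iii)

Suppose that an exact rule exists.

***Case (a).*** Relabel the agents so that $K_{21}>0$, and let $r=\min\{K_{21},\frac12\}$. Consider

$$J_1=\tfrac12x_1^2+x_2-rx_1,\qquad J_2=\tfrac12(x_2-rx_1)^2 .$$

This game lies in $\mathcal G(K)$ and has $x_1^*=r$. It also satisfies Assumption 1 with a nilpotent gain matrix, and $\Phi(x_1)=\frac12x_1^2$. Theorem 3 gives a schedule with $x_1(k)\to0$, a contradiction.

***Case (b).*** Relabel the agents so that $K_{21},K_{23},K_{24}>0$. Choose $r\in(0,\frac1{20}]$ with $8r$ at most each of these entries. Agent 3 will be the masking agent and agent 4 the dormant one. Write $x_i^t$ for the action of agent $i$ after its $t$-th sample.

**Lemma 2.** *There is a smooth $f$ with $\|f-\frac12z^2\|_{C^2}\le\frac14$ such that agent 3, sampling $f$ without noise, satisfies $\mathbb P(x_3^t=z^*)=0$ for all $t\ge1$. Here $z^*\in[-\frac14,\frac14]$ is the minimizer of $f$.*

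**Proof.** Let $f(z)=\frac12z^2+\sum_{j\ge0}g_jz^j/j!$ with independent standard Gaussian $g_j$. This function is almost surely smooth, and it satisfies the $C^2$ bound with positive probability.

Fix $t$ and the seed, and condition on all $g_j$ with $j>t+1$. Each query point is determined by the earlier samples. Conditioning on the $t$ samples one at a time therefore leaves $(g_0,\dots,g_{t+1})$ Gaussian, and nondegenerate on the affine subspace that these samples define.

Take the monic polynomial whose roots are the distinct points among $x_3^0,\dots,x_3^t$, each simple. It has degree at most $t+1$, vanishes at all query points, and has a nonzero derivative at $x_3^t$. So $f'(x_3^t)$ has positive conditional variance and is almost surely nonzero. By Fubini's theorem, almost every $f$ that satisfies the $C^2$ bound has the stated property for all $t$. ∎

***Artificial noise.*** Fix this $f$. Exactness gives $x_3^t\to z^*$ almost surely. Starting from $\tau_1=\frac14$, choose successively a large $t_n>t_{n-1}$, a small $\tau_n'\in(0,\tau_n)$, and $\tau_{n+1}=\tau_n'/2$. By Lemma 2, this can be done so that

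$$Z_n=\{z:\tau_n'\le|z-z^*|\le\tau_n\}\quad\text{satisfies}\quad\mathbb P(x_3^{t_n}\notin Z_n)\le2^{-n-1}.$$

The event $E=\{x_3^{t_n}\in Z_n\text{ for all }n\}$ has probability at least $\frac12$ and depends only on $\omega_3$.

Take smooth functions $b_n$ equal to one on $Z_n$ and zero on every other $Z_l$. Take $\delta_n>0$ with $\delta_n\|b_n\|_{C^n}\le r2^{-n}$. Let $\xi_{1,n}$ and $\xi_{2,n}$, $n\ge1$, be independent and uniform on $[-\delta_n,\delta_n]$, and put $\psi_l=\sum_n\xi_{l,n}b_n$. Then $\psi_l$ is smooth, $\|\psi_l\|_{C^1}\le r$, and $\psi_l=\xi_{l,n}$ on $Z_n$.

For $\lambda\in\{0,1\}$, define the game $\Gamma_\lambda(\xi)$ by $s=rx_1+\psi_2(x_3)$ and

$$J_1=\tfrac12x_1^2+\lambda(x_2-s)+\psi_1(x_3),\qquad J_2=\tfrac12(x_2-s)^2,\qquad J_3=f(x_3).$$

For every $\xi$, this game lies in $\mathcal G(K)$ and has $x_1^*=\lambda r$.

Stage $n$ of the schedule has four parts, in this order:

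1. Agent 3 samples until its count is $t_n$.
2. Each agent $j\ge4$ samples once.
3. Agent 2 samples $\ell_n\ge1$ times.
4. Agent 1 samples once.

On $E$, agents 1 and 2 follow a *reduced process*. In stage $n$, agent 2 samples the function $\frac12(\cdot-s_n)^2$, where $s_n=rx_1^{n-1}+\xi_{2,n}$, and ends at a point $s_n+e_n$. Agent 1 then receives

$$\tfrac12(x_1^{n-1})^2+\eta_n,\qquad \eta_n=\lambda e_n+\xi_{1,n}.$$

The reduced process is driven by $(\omega_1,\omega_2,\xi)$ and is independent of $E$. Let $\mathbb P_\lambda$ be its law.

***Agent 2 cannot wait.*** We claim that, for any $\ell_1,\dots,\ell_{n-1}$, we have $e_n\to0$ as $\ell_n\to\infty$, almost surely under $\mathbb P_0$.

Fix $\xi$ and $v\in[-2r,2r]$. In $\Gamma_0(\xi)$, replace $s$ by $(1-\chi(x_4))s+\chi(x_4)v$. The derivative in $x_4$ is at most $8r$ in absolute value, so the new game lies in $\mathcal G(K)$. It has $x_2^*=v$.

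Run stages $1,\dots,n-1$ without the agents $j\ge4$. Then give agent 4 a long block of samples, and continue in cyclic order. Define $H$ for agent 4 as in Appendix C. The event $E\cap H$ has positive probability and is independent of $(\omega_1,\omega_2)$. On it, agent 2 goes through $n-1$ stages of the reduced process and then samples $\frac12(\cdot-v)^2$ forever. By exactness, this continuation converges to $v$ for almost every $(\omega_1,\omega_2)$.

By Fubini's theorem, for almost every value of the seeds and of $(\xi_{1,l},\xi_{2,l})_{l<n}$, the continuation converges to $v$ for Lebesgue-almost every $v$. Given these variables, $s_n$ has a density on $[-2r,2r]$. The claim follows.

By dominated convergence, we can now choose the $\ell_n$ successively so that

$$\mathbb E_0\min\Big\{1,\frac{|e_n|}{2\delta_n}\Big\}\le2^{-n-1}. \tag{D.1}$$

***Agent 1 cannot distinguish the two games.*** For both values of $\lambda$, the reduced process is the same function of $\omega_1$, $\omega_2$, $(\xi_{2,n})_n$ and $(\eta_n)_n$. Condition on the first three of these and on $\eta_1,\dots,\eta_{n-1}$. Then $e_n$ is determined, and $\eta_n$ is uniform on $\lambda e_n+[-\delta_n,\delta_n]$.

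The two conditional laws are at total variation distance $\min\{1,|e_n|/(2\delta_n)\}$. Couple them maximally at each stage. By (D.1), the two processes agree forever with probability at least $\frac12$.

Exactness in every $\Gamma_0(\xi)$ and the independence of $E$ give $x_1^n\to0$ almost surely under $\mathbb P_0$. Hence $x_1^n\to0$ with probability at least $\frac12$ under $\mathbb P_1$. The same bound holds conditionally on some fixed $\xi$. In the game $\Gamma_1(\xi)$, agent 1 then converges to $0\ne r=x_1^*$ with probability at least $\frac14$. This contradicts exactness. ∎

## E Proof of Corollary 1

***Existence for $q\le1$.*** For $q<1$, apply Theorem 2 with unit weights. Its tuning is the same for the whole class.

For $q=1$, each agent adds $\frac\epsilon2x_i^2$ to its samples. The regularized game satisfies Assumption 3 with unit weights and $q=2/(2+\epsilon)<1$. Let $\boldsymbol x^\epsilon$ be its NE. The variational inequalities of the two games give

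$$\tfrac14\|\boldsymbol x^\epsilon-\boldsymbol x^*\|^2\le\epsilon\langle\boldsymbol x^\epsilon,\boldsymbol x^*-\boldsymbol x^\epsilon\rangle ,$$

so $\|\boldsymbol x^\epsilon-\boldsymbol x^*\|\le4\epsilon\sqrt N$. Choose $\epsilon$ small, and then $\theta$ and $a$.

***Impossibility.*** It suffices to choose $K$ with $\|K\|_\infty\le q$ so that all games used in Appendices C and D are $\frac14$-strongly monotone. We apply Gershgorin's theorem to the symmetric part of the Jacobian of $F$. Entries of $K$ that are not listed are zero, and entries that refer to absent agents are omitted.

For $q>1$, put $\kappa=\frac12\min\{q-1,\frac12\}$ and take

$$K_{12}=K_{21}=1+\kappa,\qquad K_{13}=K_{23}=\kappa,\qquad \mathcal C=\{1,2\},\qquad d=3 .$$

In the games of Appendix C, the Jacobian has unit diagonal, and its $(1,2)$ and $(2,1)$ entries have a nonpositive product. The absolute off-diagonal row sums of its symmetric part are thus at most $(1+2\kappa)/2\le\frac34$.

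For exact rules and any $q>0$, take $K_{21}=K_{23}=K_{24}=\frac13\min\{q,\frac12\}$. In the games of Appendix D, the diagonal entries are at least $\frac34$, and the absolute off-diagonal row sums of the symmetric part are at most $\frac14$. In both cases, all games used lie in $\mathcal M_N(q)$. ∎
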